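# Densest Subgraphs of Sparse Random Graphs through the Minimum Norm Base

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum norm base of a graph solves the densest $k$-subgraph problem for some sizes $k$, and Nagano and Kawahara showed how to compute it by maximum flows. We determine how far this method reaches on the random graph $G(n,c/n)$, for every constant $c>1$. With high probability it returns only $\Theta(\log^2 n)$ sets. This follows from a structure theorem: there is a unique minimal densest subgraph $S^*$, it has linear size, and every other block of the principal partition has $O(\log n)$ vertices. The same theorem shows that a refinement of the method solves all but $n^{1-\Omega(1)}$ of the sizes $k\ge|S^*|$ exactly. It also shows that the limiting load distribution in Hajek's load balancing problem is purely atomic.

## 1 Introduction

The minimum norm base of a submodular function solves a whole family of parametric minimization problems at once [4, 5]. One application is the NP-hard *densest $k$-subgraph problem*, which asks for $k$ vertices spanning as many edges as possible. Nagano, Kawahara and Aihara [9] observed that each level set of the minimum norm base is an exact solution for its own size. The same sets form the density-friendly decomposition of the graph [12].

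Nagano and Kawahara [8] computed these sets by network flows on graphs with up to 1.4 million vertices. The number of sizes solved ranged from 2 to 5,971, and seemed to grow with the density of the graph. This leaves two questions. How many sizes should one expect the method to solve, and how many could a better use of the same parametric problem solve?

On random graphs, the coordinates of the minimum norm base are, up to sign, the balanced loads studied by Hajek [6]. Anantharam and Salez [1] proved that the empirical load distribution of $G(n,c/n)$ converges weakly in probability to a law $\mathcal L_c$, and that the largest load converges in probability to a constant $\rho(c)$. The values of $c$ at which the largest load crosses an integer are the orientability thresholds of [2, 3]. These results do not bound the number of distinct loads, nor do they tell how the vertices of equal load can be split. To our knowledge, neither question has been answered before.

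In this paper, we answer both for every constant $c>1$. There are $\Theta(\log^2n)$ distinct loads, so the method of [8] solves that many sizes (Theorem 11). Every nonempty solution of the parametric problem contains one set $S^*$ of linear size, and above $S^*$ these solutions can be grown $O(\log n)$ vertices at a time (Theorem 8). As a result, almost every size $k\ge|S^*|$ can be solved exactly in polynomial time (Theorem 12).

The proof deletes random vertices and follows the optimal set. As in the analysis of the $k$-core by Pittel, Spencer and Wormald [10], what remains is still random. Here, however, a deletion can remove a cluster of any size, and all values of the parameter must be handled together. We use the fact that the process survives for linearly many steps to rule out clusters of intermediate size. An analytic continuation then rules out clusters of linear size.

Section 2 gives the definitions, and Section 3 sets up the deletion process. Sections 4 and 5 exclude the two kinds of large clusters. Section 6 derives the structure theorem, Section 7 applies it, and Section 8 concludes.

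## 2 Minimum norm bases and random graphs

We recall the facts on minimum norm bases that we need, and then fix the random model.

### 2.1 Loads and optimal sets

For a graph $G=(V,E)$, let $e(X)$ be the number of edges inside $X\subseteq V$. Let $\boldsymbol x^*$ be the minimum norm base of the submodular function $-e$. The *load* of a vertex $v$ is $t(v)=-x^*_v$.

For $t\in\mathbb R$, put $h_t(X)=e(X)-t|X|$. This function is supermodular:

$$h_t(X\cup Y)-h_t(Y)\ge h_t(X)-h_t(X\cap Y).\tag{1}$$

Its maximizers are called *$t$-optimal*, and they are closed under union and intersection. The largest is $S_t(G)=\{v:t(v)\ge t\}$, and the smallest is $\{v:t(v)>t\}$ [4, 5]. By (1), $S_t(G')\subseteq S_t(G)$ for every induced subgraph $G'$.

The largest load $\rho$ equals the maximum density $e(X)/|X|$, and the nonempty $\rho$-optimal sets are the *densest subgraphs*. Every nonempty $t$-optimal set contains a densest subgraph.

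The method of [8] returns the distinct nonempty sets $S_t$. Their number $\ell(G)$ is the number of distinct loads. If $t$ is the $k$-th largest load, every $k$-set spans at most

$$U(k)=tk+\max h_t$$

edges. A $k$-set $X$ with $h_t(X)>\max h_t-1$ spans $\lfloor U(k)\rfloor$ edges, and is therefore a densest $k$-subgraph.

For a vertex $v$ of load $t$, define $D(v)$ by requiring that $S_t\setminus D(v)$ be the largest $t$-optimal set avoiding $v$, with $D(v)\subseteq S_t$. This set can be computed by one maximum flow, and it contains the block of $v$ in the principal partition [5]. Since $t|D(v)|$ is a number of edges, the denominator of $t$ divides $|D(v)|$.

The vertices of load less than 1 are those in tree components. If such a component has $q$ vertices, they have load $1-1/q$, and $D(v)$ is the component.

### 2.2 Sparse random graphs

Fix $c>1$, and put $p=c/n$ and $\omega=p/(1-p)$. Constants may depend on $c$, and $n$ is large. We write w.h.p. for "with probability tending to 1".

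Let $G^+=G(2n,p)$, and put its vertices in an independent, uniformly random order. The last $n$ vertices induce a graph $G$ distributed as $G(n,p)$. For suitable constants $A,\gamma>0$ and $0<\sigma<1$, the following hold w.h.p. (see [7]).

- (T1) The degrees of $G^+$ are at most $\log n$, and their squares sum to at most $An$.
- (T2) The graph $G$ has $\rho\ge1+2\gamma$.
- (T3) Every set $X$ of at most $4\sigma n$ vertices of $G^+$ has $e(X)\le(1+\gamma)|X|$.

The giant component gives (T2). For (T3), the expected number of violating $k$-sets is at most $(O(1)(k/n)^\gamma)^k$.

Let $\mathcal E$ be the event that (T1)–(T3) hold. On $\mathcal E$, every nonempty $t$-optimal set of $G$ has more than $4\sigma n$ vertices, and all loads are at most $T=A/\sigma$. Let $\mathcal E_t$ be the event that $\mathcal E$ holds and $S_t(G)\ne\varnothing$.

Finally, put $\delta=\sigma^2/13$ and $Q=\lceil4/\sigma\rceil$. Choose $0<\mu\le\sigma/4$ with $\sqrt{3\mu A}<\gamma\delta/2$, and put $M=\lfloor\mu n\rfloor$.

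## 3 Deleting vertices from an optimal set

In this section, we fix $t\in[1,T]$ and write $h=h_t$. We describe the clusters that leave an optimal set when a vertex is deleted, and we compare the probabilities of different sequences of clusters.

### 3.1 Clusters and descents

A *type* $\tau$ consists of a graph $C$ on $\{1,\dots,j\}$, a root $v\in C$, and integers $b_y\ge0$ for $y\in C$. For $Y\subseteq C$, put $g_\tau(Y)=e(Y)+b(Y)-t|Y|$, where $b(Y)=\sum_{y\in Y}b_y$. We associate with $\tau$ its *size* $j$ and the numbers

$$g=g_\tau(C),\qquad d=\deg_C(v)+b_v,\qquad z=e(C)-j+1,\qquad a_\tau=\frac1{j!\prod_yb_y!}.$$

The type is *admissible* if $\deg_C(y)+b_y\le\log n$ for all $y$, and

$$g_\tau(Y)<0\quad(\varnothing\ne Y\subseteq C\setminus\{v\}),\qquad g_\tau(Y)\le g\quad(Y\subseteq C).\tag{2}$$

For an admissible type, $C$ is connected, since removing a component that avoids $v$ would increase $g_\tau$. Thus $z\ge0$. Also $0\le g\le d$. The one-vertex types with $t\le b_v\le\log n$ are admissible.

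Consider a graph on at most $2n$ vertices, with an order on its vertices. A set $X$ is a *seed* if $|X|\ge\sigma n$ and $h(Y)\le h(X)$ for all $Y\subseteq X$ with $|Y|\ge\delta n$. A *descent* is a sequence $X_0\supset X_1\supset\dots\supset X_r$ with the following properties.

- Every proper superset $Y$ of $X_0$ has $h(Y)<h(X_0)$.
- Each *cluster* $X_i\setminus X_{i+1}$ contains the first vertex $v_i$ of $X_i$, and has an admissible type.
- The set $X_r$ is a seed.

Here the type of a cluster is its induced graph, labelled according to vertex names and rooted at $v_i$, with $b_y$ the number of neighbors of $y$ in $X_{i+1}$. Thus $g_\tau(Y)=h(X_{i+1}\cup Y)-h(X_{i+1})$.

We show that a graph has few descents. Suppose that $|Y\cap X_r|\ge\delta n$. By (1), the seed property and (2),

$$h(Y)\le h(Y\cup X_r)\le h(Y\cup X_{r-1})\le\dots\le h(Y\cup X_0).$$

If $i=0$, or if $Y\subseteq X_{i-1}\setminus\{v_{i-1}\}$, it follows that $h(Y)\le h(X_i)$, with strict inequality unless $Y\subseteq X_i$.

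Now let $(X_i)$ and $(X'_i)$ be descents whose last sets share at least $\delta n$ vertices. Applying this observation in both directions gives $X_i=X_i'$ by induction, as long as both are defined. So one descent is an initial segment of the other. Moreover, $Q$ sets of size at least $\sigma n$ with pairwise intersections below $\delta n$ would cover more than $3n$ vertices. This proves the following.

**Lemma 1.** *A family of descents, none of which is an initial segment of another, has fewer than $Q$ members.*

### 3.2 Weights

For an admissible type $\tau$ and $\sigma n\le u\le2n$, define

$$F_\tau(u)=\frac{\omega^{g}\prod_y\binom u{b_y}}{j!\,(u+j)\,\bigl((u+j)!/u!\bigr)^{t-1}}.$$

Let $F_j(u)$ be the sum over admissible types of size $j$. For a sequence of admissible types with sizes $j_1,\dots,j_r$, put

$$W_u(\tau_1,\dots,\tau_r)=\prod_iF_{\tau_i}(u+j_1+\dots+j_{i-1}).$$

Write $W_u(\mathcal B)$ for the total weight of a family $\mathcal B$ of sequences, and $Z_L(u)$ for the total weight of all sequences whose sizes sum to $L$.

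A *run* is a sequence of consecutive steps of a descent. If it leads from a set of size $u+L$ to a set of size $u$, it has *base* $u$ and *size* $L$. We list its types from the last step to the first.

Let us count descents in $G(\nu,p)$, where $\nu\le2n$, under a uniformly random order. The conditions on $X_0$, on the individual clusters and on $X_r$ concern disjoint sets of vertex pairs, so they are independent. Prescribed roots are the first vertices of their sets with probability $\prod_{i<r}1/|X_i|$. Hence a step of type $\tau$ from size $s=u+j$ to size $u$ contributes the factor

$$\binom sj\frac1s\,\omega^{e(C)+b(C)}(1-p)^{\binom s2-\binom u2}\prod_y\binom u{b_y}=F_\tau(u)\frac{\Psi(s)}{\Psi(u)}$$

to the expected count, where $\Psi(s)=(s!)^t\omega^{ts}(1-p)^{\binom s2}$.

The factors $\Psi$ telescope. So the expected number of descents that end with a run of base $u$, size $L$ and types $\boldsymbol\tau$ is $\Gamma\,W_u(\boldsymbol\tau)$, where $\Gamma$ depends on $u$ and $L$ but not on $\boldsymbol\tau$. All these descents end at size $u$, so Lemma 1 gives $\Gamma Z_L(u)\le Q$.

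In the same way, the expected number of descents that consist entirely of such a run is $\Gamma'_uW_u(\boldsymbol\tau)$. For fixed $L$, Lemma 1 applies to these descents for all $u$ together, and gives $\sum_u\Gamma_u'Z_L(u)\le Q$. We obtain two bounds.

**Lemma 2.** *(a) Let $\mathcal B$ be a family of sequences of total size $L$. The probability that some descent ends with a run of base $u$ and types in $\mathcal B$ is at most $QW_u(\mathcal B)/Z_L(u)$.*

*(b) The probability that there is a one-step descent of size $j$ and base at least $s$ is at most $Q\max_{u\ge s}F_j(u)/Z_j(u)$.*

We also need the following estimates, which are verified in the appendix.

**Lemma 3.** *Let $\sigma n\le u\le u'\le2n$ and $j\le2n$, and put $\Delta=j(j+\log^2n)/n$. For admissible types of size $j$,*

$$e^{-O(\Delta)}\le\frac{F_\tau(u)}{a_\tau(\omega u)^gu^{-z}}\le1,\tag{3}$$

$$(u/u')^{tj}\le\frac{F_\tau(u')}{F_\tau(u)}\le(u'/u)^ge^{O(\Delta)}.\tag{4}$$

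*There is a constant $C_0$ such that, for every $B\ge1$,*

$$\sum_{\tau\text{ of size }j}F_\tau(u)B^d\le e^{O(B)}C_0^j.\tag{5}$$

### 3.3 The deletion process

Put $H_0=S_t(G^+)$. While $|H_i|\ge\sigma n$, let $v_i$ be the first vertex of $H_i$, and let $H_{i+1}$ maximize $h$ among the subsets of $H_i\setminus\{v_i\}$ with at least $\delta n$ vertices. We take a maximizer of largest size, and break remaining ties by vertex names. We call this *step $i$*. The size constraint lets the process continue after the empty set has become the true optimum.

Given $G^+$ and the earlier roots, $v_i$ is uniform in $H_i$. Under (T1), the sequence $H_0,\dots,H_i$ is a descent whenever $|H_i|\ge\sigma n$.

Suppose that $\mathcal E_t$ holds, and delete the first $n$ vertices of $G^+$ one by one. The largest $t$-optimal set of the remaining graph shrinks, always contains $S_t(G)$, and changes only when one of its own vertices is deleted. Its successive values are therefore $H_0,\dots,H_{i_0}$ for some $i_0$, with $H_{i_0}=S_t(G)$. As long as the set has at least $\sigma n$ vertices, each deletion hits it with probability at least $\sigma/2$. Chernoff's bound gives $\Pr(\mathcal E_t,\ i_0<M)=e^{-\Omega(n)}$.

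Next, every $X$ with $\delta n\le|X|\le\sigma n$ satisfies

$$h(X)\le h(H_{i_0})-\gamma\delta n/2.$$

Indeed, if $t\ge1+3\gamma/2$, then $h(X)\le-\gamma\delta n/2$ by (T3), while $h(H_{i_0})\ge0$. Otherwise $h(X)\le\gamma\sigma n$, while a densest subgraph of $G$ shows that $h(H_{i_0})\ge2\gamma\sigma n$.

A step lowers $h$ by at most the degree of its root. By (T1) and the Cauchy–Schwarz inequality, $r$ steps lower it by at most $\sqrt{Anr}$. This is less than $\gamma\delta n/2$ for $r\le3M$, so the process cannot reach such a set $X$ in $3M$ steps.

**Lemma 4.** *On $\mathcal E_t$, we have $H_{i_0}=S_t(G)$, and $H_0,\dots,H_{i_0+3M}$ is a descent. Moreover, $\Pr(\mathcal E_t,\ i_0<M)=e^{-\Omega(n)}$.*

## 4 Clusters of intermediate size

In this section, we show that large clusters of sublinear size have exponentially small relative weight.

Let $s(t)$ be the least $s$ with $\Pr(\mathcal E_t,\ |H_{i_0+M}|=s)\ge n^{-10}$, and put $s(t)=\infty$ if there is none. Then

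$$\Pr\bigl(\mathcal E_t,\ |H_{i_0+M}|<s(t)\bigr)=O(n^{-9}).\tag{6}$$

In Sections 4.1 and 4.2, $n$ runs through an infinite set of integers. We are given $t=t_n\in[1,T]$ with $s(t_n)<\infty$, and a sequence $k_n=o(n)$.

### 4.1 A run with many short steps

Let $\varepsilon=\varepsilon_n$ tend to 0 so slowly that $\varepsilon^2(\mu/3)^{1/\varepsilon}n\ge\max\{k_n,\sqrt n\}$.

Suppose that $\mathcal E_t$ holds and $|H_{i_0+M}|=s(t)$. The sizes $|H_i|$ for $i_0+2M\le i\le i_0+3M$ are distinct integers in $[\sigma n,\,s(t)-M]$. By the pigeonhole principle, this part of the descent contains a run with at least $\mu\varepsilon n/3$ steps and size at most $\varepsilon n$.

Among its subruns, choose one that maximizes $r/L^{1-\varepsilon}$, where $r$ is the number of steps and $L$ is the size. The maximum is at least $(\mu/3)(\varepsilon n)^\varepsilon$. Since $r\le L\le\varepsilon n$, we get

$$r\ge\mu L/3,\qquad K:=\varepsilon L\ge\max\{k_n,\sqrt n\}.$$

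If a step of this run has size $j$, maximality applied to the two sides of that step gives

$$r\le1+r\,2^\varepsilon(1-j/L)^{1-\varepsilon}.$$

As $1/r=o(\varepsilon)$ and $\log2<1$, every step has size at most $K$.

There are $O(n^3)$ choices for $r$, $L$ and the base $u$. We fix a choice that occurs with probability at least $n^{-14}$. Let $\mathcal B$ consist of the sequences of $r$ admissible types with total size $L$, all sizes at most $K$, and $\sum g\le\sqrt{AnL}$. Lemma 2(a) gives

$$W_u(\mathcal B)\ge e^{-o(L)}Z_L(u).\tag{7}$$

Put $R_n=\max_{j\le K}F_j(u)^{1/j}$. By (5) and the one-vertex types, $R_n$ and $F_1(u)$ lie between two positive constants. Repeat the maximizing size as often as it fits into $L$, and fill the remainder, which is less than $K$, with one-vertex types. By (4), this shows that $Z_L(u)\ge R_n^Le^{-o(L)}$.

For sequences in $\mathcal B$, evaluating every factor of $W_u$ at $u$ loses at most $e^{o(L)}$, by (4) and $(L/u)\sqrt{AnL}=o(L)$. Hence, for any fixed $0<\zeta<1$,

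$$W_u(\mathcal B)\le e^{o(L)}(R_n/\zeta)^L\Bigl(\sum_{j\le K}F_j(u)(\zeta/R_n)^j\Bigr)^r.$$

Combining these bounds with (7), we obtain

$$\sum_{j\le K}F_j(u)(\zeta/R_n)^j\ge\zeta^{3/\mu}-o(1).\tag{8}$$

### 4.2 The limiting distribution of a cluster

Pass to a subsequence along which $t_n\to t_\infty$, $\omega u\to\lambda_0>0$ and $R_n\to R$. Since $u\le s(t_n)-M$, we have $\liminf\omega s(t_n)>\lambda_0$. There are countably many types, so we may assume that each type is eventually admissible or eventually not admissible.

Let $\mathcal T$ be the set of eventually admissible types whose graph is a tree. In sums over $\mathcal T$, we evaluate $g$ at $t_\infty$. Whenever $\omega s\to\lambda$, estimate (3) gives

$$F_\tau(s)\to a_\tau\lambda^g\quad(\tau\in\mathcal T),$$

and the contribution of any other type tends to 0. For each fixed size, this convergence is dominated by the summable family $a_\tau(3c)^d$, which remains summable after multiplication by any $B^d$.

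Fix $B\ge1$ and $R_1>R$. For $0<\alpha<1$ and $j\le K$, Hölder's inequality and (5) give

$$\sum_{\tau\text{ of size }j}F_\tau(u)B^d\le R_n^{(1-\alpha)j}\bigl(e^{O(B^{1/\alpha})}C_0^j\bigr)^\alpha.$$

Take $\alpha$ small. By (4), passing from $u$ to $s\ge u$ costs at most $(2/\sigma)^d(1+o(1))^j$. Since $B$ was arbitrary, we conclude that

$$\sum_{\tau\text{ of size }j}F_\tau(s)B^d=O(R_1^j)\qquad(s(t_n)\le s\le2n,\ \ j\le k_n).\tag{9}$$

Letting $n\to\infty$ for fixed $j$ shows likewise that the sum of $a_\tau B^d$ over the types of size $j$ in $\mathcal T$ is $O(R_1^j)$. Therefore

$$\Phi(\lambda,w)=\sum_{\tau\in\mathcal T}a_\tau\lambda^gw^j$$

is analytic for $\operatorname{Re}\lambda>0$ and $|w|<1/R$. So are the series obtained by inserting a factor $j$, $g$ or $d$.

The terms in (8) are at most $\zeta^j$. Letting $n\to\infty$ and then $\zeta\uparrow1$ gives $\Phi(\lambda_0,1/R)\ge1$, where the sum may be infinite. All terms are nondecreasing in $\lambda$, and some one-vertex terms are strictly increasing. Thus $\Phi(\lambda,1/R)>1$ for $\lambda>\lambda_0$. For these $\lambda$ there is a unique $w(\lambda)$ with

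$$\Phi(\lambda,w(\lambda))=1,\qquad 0<w(\lambda)<1/R.\tag{10}$$

It is analytic in $\lambda$ by the implicit function theorem.

Finally, suppose that $\omega s\to\lambda>\lambda_0$, that $L'\to\infty$, and that $L'=o(n)$. Given $w_1>w(\lambda)$, choose $J$ such that the terms of $\Phi(\lambda,w_1)$ of size at most $J$ sum to more than 1. For large $n$, the recursion

$$Z_i(s)\ge\sum_{j\le J}Z_{i-j}(s)F_j(s+i-j)\qquad(J\le i\le L')$$

shows by induction that $Z_i(s)w_1^i$ is bounded below by a positive constant. As $w_1$ was arbitrary,

$$Z_{L'}(s)\ge w(\lambda)^{-L'}e^{-o(L')}.\tag{11}$$

**Lemma 5.** *Suppose that $s(t_n)<\infty$ and $k_n=o(n)$. Along a subsequence, there are $\lambda_0<\liminf\omega s(t_n)$, a number $R>0$, a family $\mathcal T$ and an analytic function $w$ on $(\lambda_0,\infty)$ satisfying (9), (10) and (11).*

### 4.3 A uniform bound

The strict inequality in (10) gives a bound that is uniform in $t$. Suppose that for every integer $m$ there were $n\ge m$, $t\in[1,T]$, $s\ge s(t)$ and $m\le j\le n/m$ with $F_j(s)>e^{-j/m}Z_j(s)$. Apply Lemma 5 to this sequence with $k_n=j$, and assume that $\omega s\to\lambda$. By (9) and (11),

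$$\limsup\,\bigl(F_j(s)/Z_j(s)\bigr)^{1/j}\le R\,w(\lambda)<1.$$

This is a contradiction, so we have the following.

**Lemma 6.** *There is a constant $m$ such that $F_j(s)\le e^{-j/m}Z_j(s)$ whenever $n\ge m$, $t\in[1,T]$, $m\le j\le n/m$ and $s(t)\le s\le2n-j$.*

## 5 Clusters of linear size

Call a step *giant* if its size exceeds $n/m$. In this section, we show that step $i_0$ is unlikely to be giant. The value of $h$ along the process turns out to be a strictly increasing function of the size, whereas a giant step would change the size and leave $h$ almost unchanged.

Suppose that, for infinitely many $n$ and some $t=t_n\in[1,T]$,

$$\Pr(\mathcal E_t,\ \text{step }i_0\text{ is giant})>n^{-4}.\tag{12}$$

Then $s(t_n)<\infty$, and we apply Lemma 5 with $k_n=2\sqrt n$. Let $\mathbb E_\lambda$ denote expectation under the probability distribution $a_\tau\lambda^gw(\lambda)^j$ on $\mathcal T$.

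### 5.1 A law of large numbers

A *stretch* is a run of the deletion process with base $s\ge s(t)$ and size $L\in[\sqrt n,2\sqrt n]$. Fix $\epsilon>0$, and let $\varphi$ be one of the functions $1$, $g$, $d$ of a type. We claim that on $\mathcal E_t$, except with probability $o(n^{-4})$, every stretch satisfies

$$\Bigl|\sum_i\varphi(\tau_i)-L\,\frac{\mathbb E_{\omega s}\varphi}{\mathbb E_{\omega s}j}\Bigr|\le2\epsilon L.\tag{13}$$

It suffices to bound the failure probability by $n^{-10}$ for each pair $(s,L)$. By compactness, we may consider a sequence of pairs with $\omega s\to\lambda>\lambda_0$. For either sign, put

$$\psi=\pm\Bigl(\varphi-j\,\frac{\mathbb E_\lambda\varphi}{\mathbb E_\lambda j}\Bigr)-\epsilon j.$$

Then $\mathbb E_\lambda\psi<0$ and $|\psi|=O(j+d)$. Since $w(\lambda)<1/R$, we can choose a small $\xi>0$, and then $w_1$ slightly larger than $w(\lambda)$, such that

$$\sum_{\tau\in\mathcal T}a_\tau\lambda^gw_1^je^{\xi\psi}<1.$$

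By (9) and dominated convergence, for large $n$ and all $s\le s'\le s+L$,

$$\sum_{\tau\text{ of size at most }L}F_\tau(s')w_1^je^{\xi\psi}\le1.$$

Regard these terms as the transition probabilities of an increasing walk, which may be killed. The walk goes from $s$ to $s+L$ with probability at most 1. Hence the sequences of total size $L$ with $\sum_i\psi(\tau_i)\ge0$ have weight at most $w_1^{-L}$. By (11) and Lemma 2(a), such a run occurs with probability $e^{-\Omega(\sqrt n)}$. This proves the claim.

### 5.2 The value as a function of the size

Let $\epsilon$ tend to 0 sufficiently slowly. By (12), for each large $n$ in our subsequence there is an outcome in $\mathcal E_t$ in which step $i_0$ is giant and the following hold.

1. We have $i_0\ge M$ and $|H_{i_0+M}|\ge s(t)$.
2. Each step before step $i_0+M$ is giant or has size less than $\log^2n$.
3. Every stretch satisfies (13).
4. Over any run of at most $2\sqrt n$ steps, the sum of $\deg_{H_i}(v_i)-2e(H_i)/|H_i|$ has absolute value at most $n^{1/3}$.

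Indeed, each property fails on $\mathcal E_t$ with probability $o(n^{-4})$. Property 1 follows from Lemma 4 and (6), and property 2 from Lemmas 2(a) and 6. Property 4 follows from Azuma's inequality, because $v_i$ is uniform in $H_i$ and degrees are at most $\log n$. We fix one such outcome for each $n$.

Let $H$ be the first set of a stretch, and put $\lambda=\omega|H|$. By (13), the stretch has $\Theta(\sqrt n)$ steps, and the mean degree of their roots is $\mathbb E_\lambda d+o(1)$. The average degree of $H_i$ varies by $o(1)$ over the stretch. So property 4 gives $2e(H)/|H|=\mathbb E_\lambda d+o(1)$, that is,

$$\omega h(H)=\Xi(\lambda)+o(1),\qquad\text{where }\ \Xi(\lambda)=\lambda\bigl(\tfrac12\mathbb E_\lambda d-t_\infty\bigr).\tag{14}$$

There are at most $2m$ giant steps. Hence, before step $i_0+M$, there are $\Omega(n)$ consecutive steps of size less than $\log^2n$. Along a subsequence, the values $\omega|H_i|$ in this run fill out an interval of positive length. Cut the run into stretches. By (13), a stretch of size $L$ lowers $h$ by $(\mathbb E_\lambda g/\mathbb E_\lambda j+o(1))L$. Summing over consecutive stretches and comparing with (14), we find that

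$$\Xi'(\lambda)=\frac{\mathbb E_\lambda g}{\mathbb E_\lambda j}$$

on that interval. Both sides are analytic on $(\lambda_0,\infty)$, so the identity holds there. The right side is positive, because some one-vertex types have $g>0$. Thus $\Xi$ is strictly increasing on $(\lambda_0,\infty)$.

On the other hand, properties 1 and 2 provide a stretch within $O(\sqrt n)$ steps before step $i_0$, and another within $O(\sqrt n)$ steps after it. The sizes of their first sets differ by more than $n/m$. Their values of $h$ differ by $O(\sqrt n\log n)$, since every step has $0\le g\le\log n$. This contradicts (14). Hence (12) is false.

**Lemma 7.** *For all large $n$ and all $t\in[1,T]$, we have $\Pr(\mathcal E_t,\ \text{step }i_0\text{ is giant})\le n^{-4}$.*

## 6 The structure of the minimum norm base

We now return to the sets $D(v)$ in $G$. Call a vertex $v$ of load $t$ *removable* if $S_t\setminus D(v)\ne\varnothing$.

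Given $G^+$ and the vertex set of $G$, the root $v_{i_0}$ is uniform in $S_t(G)$. If it is a removable vertex $v$ of load $t$, then on $\mathcal E$ the cluster of step $i_0$ is $D(v)$. Also, $(H_{i_0},H_{i_0+1})$ is a one-step descent in $G$.

Let $m\le j\le n/m$. By (6) and Lemmas 2(b) and 6, the expected number, on $\mathcal E$, of removable vertices of a given load $t\ge1$ with $|D(v)|=j$ is at most

$$n\bigl(Qe^{-j/m}+O(n^{-9})\bigr).$$

Only $O(j)$ loads are possible, since $tj$ is an integer. For $J\ge m$, the expected number on $\mathcal E$ of removable vertices of load at least 1 with $J\le|D(v)|\le n/m$ is therefore $O(nJe^{-J/m}+n^{-6})$.

There are $O(n^2)$ possible loads in all. By Lemma 7, the corresponding expectation for $|D(v)|>n/m$ is $O(1/n)$.

Loads below 1 belong to tree components. W.h.p. these have $O(\log n)$ vertices, and for $j=O(\log n)$ the expected number of vertices in tree components of size $j$ is $O(n(ce^{1-c})^j)$ [7]. Markov's inequality now gives an exponential tail for $|D(v)|$ over removable vertices. In particular, w.h.p. they all have $|D(v)|=O(\log n)$.

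Two distinct minimal densest subgraphs would be disjoint. A vertex $v$ in one of them would be removable, and $D(v)$ would contain that whole subgraph, which has linear size. So w.h.p. the minimal densest subgraph is unique, and the removable vertices are exactly those outside it. We have proved our main structural result.

**Theorem 8.** *For every $c>1$ there are constants $C,\eta>0$ such that $G(n,c/n)$ has the following properties.*

*(a) W.h.p. there is a unique minimal densest subgraph $S^*$. It has at least $\eta n$ vertices, and it is contained in every nonempty $t$-optimal set, for every $t$.*

*(b) W.h.p. $|D(v)|\le C\log n$ for every $v\notin S^*$.*

*(c) For any $J=J(n)\to\infty$, w.h.p. at most $ne^{-\eta J}$ vertices $v\notin S^*$ have $|D(v)|\ge J$.*

By (c), all but an arbitrarily small fraction of the vertices have a load that equals $\rho$ or has bounded denominator. Together with the convergence results of [1] stated in the introduction, this gives the following.

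**Corollary 9.** *For every $c>1$, the limiting load distribution $\mathcal L_c$ is purely atomic. It is carried by the rationals and the point $\rho(c)$.*

## 7 Applications to the densest $k$-subgraph problem

In this section, we count the sizes solved by the method of [8], and then extend the method. Both arguments use paths with evenly spaced edges to $S^*$. Even spacing is a standard device for constructing balanced graphs [11].

### 7.1 The number of sets returned

Let $t\in[1,\rho]$ be a fraction with reduced denominator $q$. A *$t$-path* is a component of $G-S^*$ that is a path $y_1,\dots,y_q$, in which $y_i$ has $b_i$ neighbors in $S^*$, where

$$b_1=\lfloor t\rfloor,\qquad b_i=\lfloor it\rfloor-\lfloor(i-1)t\rfloor-1\quad(i\ge2).$$

Adding $y_1,\dots,y_i$ to $S^*$ adds $\lfloor it\rfloor$ edges. Adding $y_{i+1},\dots,y_{i'}$, with $i\ge1$, adds $\lfloor i't\rfloor-\lfloor it\rfloor-1<t(i'-i)$ edges. Thus any subset $Y$ of the path adds at most $t|Y|$ edges, with equality for the whole path. A $t$-path can therefore be added to, or removed from, any nonempty $t$-optimal set without losing optimality. Its vertices have load $t$.

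We show by switching that there are many $t$-paths. Fix $t\le T$. Let $\mathcal G_i$ be the class of graphs that have $\rho\ge t$, a unique minimal densest subgraph $S^*$ with $|S^*|\ge\eta n$, and exactly $i$ $t$-paths. Let $\mathcal G_i'$ be the subclass with at least $e^{-c}n/2$ isolated vertices.

Take a graph in $\mathcal G'_i$, and turn $q\le\log n$ of its isolated vertices into a $t$-path. By the preceding paragraph, this changes neither $\rho$ nor $S^*$, so the new graph is in $\mathcal G_{i+1}$. We add $tq$ edges and choose $q+\sum_ib_i=tq+1$ vertices, each from a set of linear size. The new graphs therefore have total probability at least $n\kappa^q$ times that of the old graph, for a constant $0<\kappa<1$. Each graph in $\mathcal G_{i+1}$ arises from at most $i+1$ old graphs. Hence

$$\Pr(\mathcal G_i')\le\frac{i+1}{n\kappa^q}.$$

Choose $0<\beta\le1$ such that $\kappa^q\ge n^{-1/2}$ for $q\le\beta\log n$. Sum over $i<\log^2n$ and over the $O(\log^2n)$ fractions $t$ with such denominators. Since $G$ w.h.p. has at least $e^{-c}n/2$ isolated vertices, we obtain the following.

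**Lemma 10.** *W.h.p., for every fraction $t\in[1,\rho]$ with denominator at most $\beta\log n$, there are at least $\log^2n$ $t$-paths.*

The interval $[1,1+2\gamma]$ contains $\Omega(\log^2n)$ such fractions, and each is a load. Conversely, by Theorem 8(b), every load other than $\rho$ is a fraction in $[0,T]$ with denominator at most $C\log n$. This determines the order of $\ell(G)$.

**Theorem 11.** *For every $c>1$, w.h.p. $\ell(G(n,c/n))=\Theta(\log^2n)$. Thus the level sets of the minimum norm base solve the densest $k$-subgraph problem for $\Theta(\log^2n)$ sizes $k$.*

### 7.2 Solving almost all sizes above $|S^*|$

The gaps between level sets can be filled by removing the sets $D(v)$ and adding $t$-paths. The set $S^*$ is easy to compute, since it consists of the vertices that are not removable.

---

**Algorithm** $\mathsf{DS}(G,k)$
*Input:* A graph $G$ and an integer $k$ with $|S^*|\le k\le n$.
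*Output:* A set of $k$ vertices.

1: Compute the loads, and let $t$ be the $k$-th largest.
2: If $t<1$, start from $\{v:t(v)>t\}$. Add whole tree components of load $t$, and a connected part of one more if needed, to reach $k$ vertices. Return this set.
3: Let $X$ be $S_t$ with all $t$-paths removed. While $|X|>k$, choose $v\in X\setminus S^*$ of load $t$, and replace $X$ by $X\setminus D(v)$.
4: Add the $t$-paths one after another, each in the order $y_1,y_2,\dots$, until $|X|=k$. If they run out, add arbitrary vertices. Return $X$.

---

In step 2, a connected part with $i$ vertices of a tree with $q$ vertices lowers $h_t$ by $1-i/q<1$. So the output is optimal.

In step 3, a suitable $v$ exists because $S^*\cup\{v:t(v)>t\}$ has at most $k$ vertices. The set $X$ is an intersection of nonempty $t$-optimal sets, so it is $t$-optimal and contains $S^*$. If the loop is never entered, the $t$-paths suffice for step 4. Otherwise the loop ends with $k-|X|<C\log n$, by Theorem 8(b).

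If the $t$-paths suffice, step 4 lowers $h_t$ by $it-\lfloor it\rfloor<1$ for some $i$, and the output is optimal. If they do not, it lowers $h_t$ by at most $TC\log n$.

By Lemma 10, the $t$-paths can run out only when the denominator of $t$ exceeds $\beta\log n$. The number of such sizes $k>|S^*|$ is at most the number of vertices $v\notin S^*$ with $|D(v)|>\beta\log n$. By Theorem 8(c), this is at most $n^{1-\eta\beta}$.

**Theorem 12.** *For every $c>1$, the following holds w.h.p. for $G=G(n,c/n)$. For all but $n^{1-\Omega(1)}$ of the $\Theta(n)$ sizes $k\in[\,|S^*|,n\,]$, the polynomial time algorithm $\mathsf{DS}$ returns a densest $k$-subgraph, and this subgraph has exactly $\lfloor U(k)\rfloor$ edges. For the remaining sizes in this range, its output is within $O(\log n)$ edges of the optimum.*

## 8 Concluding remarks

On sparse random graphs, the level sets of the minimum norm base solve $\Theta(\log^2n)$ sizes, and the parametric problem behind them solves almost every size above $|S^*|$. It has no nonempty solution below $|S^*|$. This is a limit of the parametric method, and we do not prove computational hardness for the smaller sizes.

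The small number of level sets comes from randomness and not from sparsity alone. Attaching to $K_5$ one $t$-path for each fraction $t\in[1,2)$ with denominator at most $n^{1/3}$ gives a graph with $O(n)$ vertices and edges and $\Omega(n^{2/3})$ loads.

Our upper bounds use compactness, so their constants are not explicit. We leave open whether $\ell(G)/\log^2n$ converges, and whether the exceptional sizes in Theorem 12 can also be solved exactly.

**Appendix: Proof of Lemma 3**

Since $b_y\le\log n$ and $u\ge\sigma n$, the product $\prod_y\binom u{b_y}$ equals $u^{b(C)}/\prod_yb_y!$ times a factor in $[e^{-O(j\log^2n/n)},1]$. Similarly, $(u+j)((u+j)!/u!)^{t-1}$ equals $u^{1+(t-1)j}$ times a factor in $[1,e^{O(j^2/n)}]$. Now (3) follows from

$$b(C)=1+(t-1)j+g-z.$$

The upper bound in (4) follows from (3) and $z\ge0$. For the lower bound, the numerator of $F_\tau$ is nondecreasing in $u$, and its denominator grows by a factor of at most $(u'/u)^{1+(t-1)j}\le(u'/u)^{tj}$.

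For (5), note that $c\sigma\le\omega u\le3c$ and $\omega j\le3c$. By (3),

$$F_\tau(u)\le e^{O(j)}a_\tau\,\omega^z(\omega u)^{b(C)}.$$

Summing $B^{b_v}\prod_y(\omega u)^{b_y}/b_y!$ over all $b$ gives $e^{\omega u(j-1+B)}=e^{O(j+B)}$.

To sum $\omega^zB^{\deg_C(v)}$ over connected graphs $C$, choose a spanning tree and then the other edges. By the weighted Cayley formula, the trees contribute $B(B+j-1)^{j-2}\le e^{O(B)}j^{j-2}$. The other edges contribute at most $(1+\omega)^{j^2}(1+\omega B)^j=e^{O(j+B)}$. Finally, there are $j$ choices of root, and $j^{j-1}/j!\le e^j$. Multiplying these bounds gives (5).
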